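\documentclass[journal,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\blk}{blkdiag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}

\begin{document}

\title{One Recurrence for Exact Prediction from Templates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Persis and Tesi proved that a rich, noise-free library of outputs of
autonomous linear systems predicts the trajectories of those systems exactly,
provided the observed past is at least as long as the observability index of
the aggregate system. For scalar outputs, they extended this to diagonalizable
linear systems whose visible eigenvalues are visible in the library, and to
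nonlinear systems whose outputs obey a linear recurrence with simple roots
visible in the library. We give one short proof of all three statements. The
definition of the observability index supplies a recurrence satisfied by every
template, and the proof checks that the target satisfies it too. No
continuation map, modal expansion of trajectories, or immersion is needed. For
rich, noise-free scalar libraries, the same argument yields a necessary and
sufficient condition for exact prediction that allows repeated roots.
\end{abstract}

\section{Introduction}

\textbf{Completing a trajectory from stored ones.}
A simple way to forecast a signal is to write its observed part as a linear
combination of stored signals, and to read the forecast from the rest of that
combination. For one linear system, this procedure is justified by the
fundamental lemma \cite{WRMD} and by the data-driven simulation method of
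Markovsky and Rapisarda \cite{MR}. De Persis and Tesi \cite{DT} consider stored
signals, or \emph{templates}, that come from several systems, none of which
need be the source of the signal to be predicted.

\textbf{The exact prediction theorem.}
The main result of \cite{DT} is developed in stages. Theorem~1 there treats a
target generated by one of the template systems. Propositions~2 and~6 treat
linear targets outside the library, under a spectral condition, and
Proposition~7 treats nonlinear targets. Each stage adds a construction. The
first builds a matrix that maps pasts to futures. The second expands the target
in Vandermonde vectors and realizes each of them in the library. The third
immerses the target into a companion system, and then immerses that system into
the one underlying the library.

\textbf{From constructing states to checking an equation.}
The last two constructions look for a state of the library system that
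reproduces the target. With scalar outputs this search can be skipped. If $s$
is the observability index, a rich library matches \emph{any} $s$ initial
samples, and it continues them by one fixed recurrence of order $s$. All that
remains is to ask whether the target obeys this recurrence.

\textbf{Main contributions.}
Throughout, the systems are autonomous and the data are rich and noise-free.

\textbf{(i) A single proof of exact prediction.}
Section~\ref{sec:main} proves the four results of \cite{DT} listed above, with
no additional hypothesis, by one argument that starts from the definitions
(Theorem~\ref{thm:main}). As in \cite{DT}, the past has length at least $s$,
the output dimension is arbitrary for targets in the library, and outputs are
scalar for the other targets. The ingredients are classical and are credited
after the proof. The contribution is the shorter route.

\textbf{(ii) Converse results and repeated roots.}
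For scalar outputs and a past of length at least $s$,
Section~\ref{sec:converse} shows that all trajectories of a system are
predicted exactly if and only if a divisibility condition holds
(Theorem~\ref{thm:iff}). It also gives a short proof of the spectral converse
of \cite{DT} for diagonalizable scalar libraries
(Proposition~\ref{prop:nec}).

The error bounds, the sparse predictor, and the construction of interconnected
libraries in \cite{DT} are separate results, which we do not revisit.

\section{Exact prediction problem}

\subsection{Setting and problem statement}

Let $A\in\R^{n\times n}$ and $C\in\R^{p\times n}$. An \emph{output} of $(A,C)$
is a sequence $y_t=CA^tx$, $t\ge0$, with $x\in\R^n$. We write $\Ob_k(A,C)$, or
simply $\Ob_k$, for the matrix with block rows $C,CA,\dots,CA^{k-1}$. A
\emph{library} of $N$ templates of length $T$ is a matrix
\begin{equation}\label{eq:H}
H=\Ob_TX=\begin{bmatrix}H_p\\ H_f\end{bmatrix},\qquad X\in\R^{n\times N},
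\end{equation}
where $H_p$ consists of the first $r$ block rows and $0\le r<T$. The library is
\emph{rich} if $\rank X=n$.

\textbf{Libraries from several systems.}
Suppose that the systems $(A_i,C_i)$, $i=1,\dots,Q$, contribute templates whose
initial states are the columns of $X_i$. Set
\begin{gather*}
A=\blk(A_1,\dots,A_Q),\quad C=[\,C_1\ \cdots\ C_Q\,],\\
X=\blk(X_1,\dots,X_Q).
\end{gather*}
Then $CA^tX=[\,C_1A_1^tX_1\ \cdots\ C_QA_Q^tX_Q\,]$, so \eqref{eq:H} is the
aggregate library of \cite{DT}. It is rich when every $X_i$ has full row rank.
Every output of $(A_i,C_i)$ is an output of $(A,C)$, obtained by setting the
other state blocks to zero. For interconnected libraries, \eqref{eq:H} and
richness are hypotheses of \cite[Proposition~6]{DT}.

\begin{problem}\label{prob}
Let $Y\in\R^{Tp}$ stack the samples $y_0,\dots,y_{T-1}$ of a target signal, and
split it into $Y_{\rm past}$ and $Y_{\rm fut}$ as in \eqref{eq:H}. Call $Y$
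\emph{predicted exactly} if
\begin{equation}\label{eq:fit}
H_pg=Y_{\rm past}
\end{equation}
has a solution $g\in\R^N$, and every solution satisfies $H_fg=Y_{\rm fut}$.
Determine which targets are predicted exactly.
\end{problem}

\subsection{Basic notions}

\subsubsection{Observability index}
Let $s$ be the least integer $k\ge0$ with $\rank\Ob_k=\rank\Ob_{k+1}$, where
$\Ob_0$ is empty and has rank zero. It exists because the ranks are
nondecreasing and at most $n$. This is the index used in \cite{DT}, except that
$C=0$ gives $s=0$ here and $s=1$ there. Empty sums are zero.

\subsubsection{Visible spectrum}
As in \cite{DT}, $\spec_C(A)$ is the set of $\lambda\in\mathbb C$ such that
$Aw=\lambda w$ and $Cw\ne0$ for some $w\in\mathbb C^n$.

\subsubsection{Annihilating polynomials}
A scalar system $(f,h)$ consists of maps $f:\mathcal M\to\mathcal M$ and
$h:\mathcal M\to\R$ on a nonempty set $\mathcal M$. Its outputs are the
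sequences $y_t=h(f^t(x))$, $x\in\mathcal M$. Let $\sigma$ be the shift,
$(\sigma y)_t=y_{t+1}$. A real polynomial $m(z)=\sum_km_kz^k$
\emph{annihilates} the system if $m(\sigma)y=0$ for every output $y$. Since a
shifted output is again an output, this is equivalent to
\begin{equation}\label{eq:ann}
\textstyle\sum_km_k\,h(f^k(x))=0\quad\text{for all }x\in\mathcal M.
\end{equation}
In the language of \cite{DT}, a system with a monic annihilator has a
finite-dimensional observation space.

\section{Exact prediction from one recurrence}\label{sec:main}

In the following statement, case (a) gives \cite[Theorem~1]{DT}, case (b) gives
\cite[Propositions~2 and~6]{DT}, and case (c) gives \cite[Proposition~7]{DT}.

\begin{theorem}[Exact prediction inside and outside the library]
\label{thm:main}
Let the library \eqref{eq:H} be rich and let $s\le r<T$. The window $Y$ formed
by the first $T$ samples of $y$ is predicted exactly in each of these cases:
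\begin{itemize}
\item[(a)] $y$ is an output of $(A,C)$, for instance an output of one of the
template systems of an aggregate library;
\item[(b)] $p=1$, and $y$ is an output of a real pair $(F,G)$ such that $F$ is
diagonalizable over $\mathbb C$ and $\spec_G(F)\subseteq\spec_C(A)$;
\item[(c)] $p=1$, and $y$ is an output of a system $(f,h)$ with a monic
annihilator $m$ whose roots are simple and belong to $\spec_C(A)$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\rank\Ob_{s+1}=\rank\Ob_s$, there are matrices $K_k\in\R^{p\times p}$
with
\begin{equation}\label{eq:row}
CA^s=\sum_{k=0}^{s-1}K_kCA^k .
\end{equation}
Multiplying on the right by $A^tXg$ shows that every window $Hg$ solves the
recurrence
\begin{equation}\label{eq:rec}
y_{t+s}=\sum_{k=0}^{s-1}K_ky_{t+k},\qquad 0\le t<T-s .
\end{equation}
It suffices to prove that
\begin{itemize}
\item[$(*)$] $Y$ solves \eqref{eq:rec}, and some $Hg$ has the same first $s$
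samples as $Y$.
\end{itemize}
Indeed, a solution of \eqref{eq:rec} is determined by its first $s$ samples, so
every $g$ that matches these samples then gives $Hg=Y$. Such a $g$ exists, and
every solution of \eqref{eq:fit} is such a $g$ because $r\ge s$.

In case (a), $Y=\Ob_Tx$ and $x=Xg$ for some $g$, by richness. Hence $Y=Hg$, and
$(*)$ holds.

Now let $p=1$. By minimality of $s$, each of the $s$ rows of $\Ob_s$ raises the
rank. Thus $\Ob_sX$ maps onto $\R^s$, and any $s$ initial samples can be
matched. To obtain $(*)$ we need only show that $\chi(\sigma)y=0$, where
\begin{equation}\label{eq:chi}
\chi(z):=z^s-\sum_{k=0}^{s-1}K_kz^k .
\end{equation}
If $Aw=\lambda w$, then \eqref{eq:row} gives $\chi(\lambda)Cw=0$. Therefore
$\chi$ vanishes on $\spec_C(A)$.

In case (b), $Fv=\mu v$ implies $G\chi(F)v=\chi(\mu)Gv=0$, because either
$Gv=0$ or $\mu\in\spec_C(A)$. Since $F$ has a basis of eigenvectors,
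$G\chi(F)=0$. For $y_t=GF^tx$ this gives
$(\chi(\sigma)y)_t=G\chi(F)F^tx=0$.

In case (c), the roots of $m$ are simple and are roots of $\chi$, so $m$
divides $\chi$. Hence $m(\sigma)y=0$ gives $\chi(\sigma)y=0$.
\end{proof}

We now compare this argument with earlier ones.

\textbf{Containment and continuation maps.}
Some statements in \cite{DT} are phrased in other terms, and they follow at
once. A window that is predicted exactly lies in $\im H$. This gives the
containment asserted in \cite[Proposition~7]{DT} when $T>s$, by taking $r=s$.
For $T\le s$ it is trivial, since the scalar library $H$ then has full row
rank. Next, for $r\ge s$, iterating \eqref{eq:rec} produces a matrix $L$ with
$H_f=LH_p$. For any such $L$, the two conditions $Y_{\rm past}\in\im H_p$ and
$Y_{\rm fut}=LY_{\rm past}$ of \cite[Theorems~5 and~6]{DT} together say that
$Y\in\im H$. They therefore hold in (a)--(c). Conversely, they imply exact
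prediction even without richness, since \eqref{eq:fit} gives
$H_fg=LH_pg=Y_{\rm fut}$, as noted in \cite{DT}.

\textbf{What has been removed.}
For (a), the proof in \cite{DT} quotes the stabilization of $\ker\Ob_k$ for all
$k\ge s$ (Lemma~1), deduces a row identity for each future time (Fact~1), and
assembles a continuation map (Lemma~3). We use only the rank equality that
defines $s$. The saving here is modest, as (a) is elementary by any route.

The larger saving is in (b) and (c). We never represent a target mode in the
library, so there are no Vandermonde vectors and no passage from complex to
real coefficients. In (c), one divisibility replaces the companion realization,
the analysis of its spectrum, the eigenspace form of the spectral condition
(Lemma~11 of \cite{DT}), and the construction of an intertwining map
(Lemma~12). We also do not assume that $A$ is diagonalizable. That hypothesis
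appears in \cite[Propositions~2, 6, and~7]{DT}, although it is not essential to
the sufficiency arguments given there either.

\textbf{Relation to earlier work.}
That a past as long as the lag determines the future is classical, and case (a)
is an autonomous version of \cite[Proposition~1]{MR}. Shang, Cort\'es, and
Zheng \cite[Lemma~2]{SCZ} state this uniqueness without observability, for a
past as long as the state dimension, and apply it to systems with a Koopman
embedding. Equation \eqref{eq:rec} is a difference equation of the kind used in
kernel representations, and comparing behaviors through divisibility is
standard in that theory \cite{PW}. Closest to our scalar setting, Fazzi and
Markovsky \cite[Lemma~6]{FM} use exponential expansions to show that the sum of
two scalar autonomous behaviors with simple poles is described by the least
common multiple of their polynomials. Forecasting with a nonminimal recurrence
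is also familiar in singular spectrum analysis \cite{Us}, and \cite{DT} itself
observes that multiples of an annihilator are annihilators. Applying a row
identity to an eigenvector is the device behind the Hautus test \cite{Ha}. Our
proof combines these ideas and invokes none of the cited results.

\section{Necessary conditions and repeated roots}\label{sec:converse}

\subsection{Systems that a scalar library predicts}

The spectral hypotheses served only to show that $\chi(\sigma)y=0$. Keeping
this equation as the hypothesis gives a sharp statement. Item (i) below is the
autonomous case of an observation of Stevens and Coulson
\cite[Lemma~2]{SC}, and we use their argument.

\begin{theorem}[Characterization of exact prediction]\label{thm:iff}
Let the library \eqref{eq:H} be rich and let $r<T$.
\begin{itemize}
\item[(i)] If $r<s$, no window is predicted exactly.
\item[(ii)] If $r\ge s$ and $p=1$, a window is predicted exactly if and only if
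it solves \eqref{eq:rec}.
\item[(iii)] If $r\ge s$ and $p=1$, all length-$T$ output windows of a system
$(f,h)$ are predicted exactly if and only if the system has a monic annihilator
and the one of least degree divides $\chi$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $\rank\Ob_r<\rank\Ob_{r+1}$, some $x$ satisfies $\Ob_rx=0$ and
$CA^rx\ne0$. Write $x=Xg_0$. Then $H_pg_0=0$ and $H_fg_0\ne0$. Adding $g_0$ to
a solution of \eqref{eq:fit} gives another solution with a different
prediction.

(ii) A window that is predicted exactly has the form $Hg$, so it solves
\eqref{eq:rec}. Conversely, a solution of \eqref{eq:rec} satisfies $(*)$,
because any $s$ initial samples can be matched.

(iii) By (ii), all output windows are predicted exactly if and only if they all
solve \eqref{eq:rec}. This holds if and only if $\chi$ annihilates the system,
since $T>s$ and the equation at $t=0$ is \eqref{eq:ann} for $\chi$. If $\chi$
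is an annihilator, let $m$ be a monic one of least degree. The remainder of
$\chi$ modulo $m$ is an annihilator of smaller degree, so it is zero.
Conversely, every multiple of an annihilator is an annihilator.
\end{proof}

Thus the finite-dimensional observation space assumed in
\cite[Proposition~7]{DT} is necessary for its conclusion. Simple roots are not
necessary, provided that $\chi$ contains each root with sufficient
multiplicity.

\begin{example}[A repeated root]
Let $\rho\in\R$ and $a=\rho^2$, and take a rich library generated by the
cascade
\[
A=\begin{bmatrix}a&0\\1&a\end{bmatrix},\qquad
C=\begin{bmatrix}0&1\end{bmatrix}.
\]
Here $s=2$, $\chi(z)=(z-a)^2$, and $\spec_C(A)=\{a\}$. On $\R^2$, consider
$f(x)=(\rho x_1,\ ax_2+x_1^2)$ and $h(x)=x_2$. Then
\[
h(f(x))=ax_2+x_1^2,\qquad h(f^2(x))=a^2x_2+2ax_1^2,
\]
so the monic annihilator of least degree is $(z-a)^2$. By
Theorem~\ref{thm:iff}, every output window of $(f,h)$ is predicted exactly when
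$2\le r<T$. This case is not covered by \cite[Proposition~7]{DT}.

A rich library generated by the first-order pair $(a,1)$ has the same visible
spectrum, but its polynomial is $z-a$. It fails on some outputs of $(f,h)$ and
on some outputs of the cascade. Hence neither the simplicity of the roots in
Theorem~\ref{thm:main}(c) nor the diagonalizability of $F$ in
Theorem~\ref{thm:main}(b) can just be deleted.
\end{example}

\subsection{Necessity of spectral inclusion}

The eigenvector computation in the proof of Theorem~\ref{thm:main} also gives
\cite[Proposition~3]{DT}, without a Vandermonde matrix.

\begin{proposition}[Spectral converse]\label{prop:nec}
Let $(A,C)$ and $(F,G)$ have scalar outputs, with $A$ diagonalizable over
$\mathbb C$. If $\im\Ob_T(F,G)\subseteq\im\Ob_T(A,C)$ for some
$T>\operatorname{card}\spec_C(A)$, then $\spec_G(F)\subseteq\spec_C(A)$.
\end{proposition}

\begin{proof}
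Let $\pi(z)=\prod_{\lambda\in\spec_C(A)}(z-\lambda)$. The row $C\pi(A)$
vanishes on every eigenvector of $A$, so it is zero. As $\deg\pi<T$, the
coefficients of $1,z,\dots,z^{T-1}$ in $\pi$ form a row $c$ with
$c\,\Ob_T(A,C)=C\pi(A)=0$. The inclusion of images gives
$G\pi(F)=c\,\Ob_T(F,G)=0$. If $Fv=\mu v$ and $Gv\ne0$, it follows that
$\pi(\mu)=0$, that is, $\mu\in\spec_C(A)$.
\end{proof}

\section{Conclusions}

For rich, noise-free libraries, the exact prediction theorem of De Persis and
Tesi and its scalar extensions to new linear and nonlinear systems all follow
from the row dependence that defines the observability index. With scalar
outputs, this dependence is a single polynomial. Its degree is the least
admissible length of the past, and its divisors describe the autonomous systems
that are predicted exactly. With several outputs, the rows of $\Ob_s$ may be
dependent, so matching the first $s$ samples is an additional requirement. This
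is why the out-of-library results here, like the spectral prediction results of
\cite{DT}, are stated for scalar outputs.

\end{document}
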